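# The Cost of a Context Switch in Sequential Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some changes of context announce themselves through errors, while others can be found only by costly probing. We determine the cost of a hidden context switch for finite families of bandits or communicating Markov decision processes, whether or not rewards are observed. If contexts last $N$ rounds on average and switches may react to the past, the minimax regret per switch is either bounded or of order $(\log^{(k)}N)^{1/D}$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. A finite recursion computes the integers $k\ge0$ and $D\ge1$, and all values occur. With observed rewards, the unbounded rates are exactly
$$\sqrt N,\quad \log N,\quad \sqrt{\log N},\quad \log\log N,\quad \sqrt{\log\log N},\quad\dots$$
All of these arise in Gaussian linear bandits, where the classification also holds for switches fixed in advance. As a case study, we locate the Wisconsin Card Sorting Task and its variants on this scale.

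## I. Introduction

A decision maker in a changing environment has to notice that its knowledge is out of date. The Wisconsin Card Sorting Task (WCST) tests this ability. A participant sorts cards by color, shape, or number and is told only whether each choice is right. The examiner changes the rule without warning, typically after a run of correct answers.

Qin et al. [1] use this task to motivate a linear bandit algorithm that detects new contexts by spending probing actions at the start of every task. They do not bound the cost of detection there, and they leave Markovian environments for future work. In the WCST itself, however, nothing needs to be probed, because a new rule makes the old strategy fail visibly. This contrast raises the question of which problems require probing, and of what a switch must cost in each.

**Related Work.** The companion paper [2] analyzes detection for its linear model. Later work removes task diversity assumptions [3] and treats moving subspaces [4]. For switching bandits and reinforcement learning, the standard worst-case cost is about $\sqrt N$ per switch [5]–[8]. Upper bounds for latent contexts appear in [9], [10], and the conflict between control and detection in Markov models is studied in [11]. Logarithmic costs are familiar from change detection [12] and from filtering slow Markov chains [13].

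Without switches, finite families have bounded or logarithmic regret, depending on whether optimal play can hide a better alternative [14], [15]. That condition reappears in Proposition 4.1. The nearest classification theorem is the one for adversarial partial monitoring, which has four classes [16]. To our knowledge, no classification was known for hidden switches.

Our proofs borrow Lorden's worst-history criterion [12], its interpretation through a reactive opponent [17], and end components [18]. They also use the search for an unexplored time window from [6], [7].

**Paper Contribution.** We assign an index to every finite problem and prove that it determines the minimax regret up to constant factors, unless the cost per switch is bounded (Theorem 3.1). Besides the familiar rates $1$, $\log N$ and $\sqrt N$, there are infinitely many others (Proposition 4.3). For Gaussian and Bernoulli bandits, and for every problem with a polynomial rate, the answer is unchanged when switches are fixed in advance (Theorem 3.9). The family of contexts is known to the agent, and our constants depend on it.

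**Notation.** Let $\exp^{(0)}(z)=\log^{(0)}z=z$, $\exp^{(k+1)}(z)=e^{\exp^{(k)}(z)}$, and $\log^{(k+1)}z=\max\{1,\ln\log^{(k)}z\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the problem and on $k,D$.

## II. Problem Setup

A *problem* has finite sets of contexts $\mathcal I$, states $\mathcal S$, and actions $\mathcal A$. Let $\mathcal X=\mathcal S\times\mathcal A$ be the set of *pairs*. At round $t$, an examiner selects a hidden context $\sigma(t)\in\mathcal I$ as a function of the past. The agent sees the state $s_t$, plays a pair $x_t=(s_t,a_t)$, and observes feedback and a new state,
$$(y_t,s_{t+1})\sim P_{\sigma(t)}(\cdot\mid x_t).$$
It incurs a gap $\Delta_{\sigma(t)}(x_t)\ge0$, which is not revealed. The agent knows all $P_i$ and $\Delta_i$ and may randomize.

For $T$ rounds and $m$ segments, put $N=T/m$ and
$$R^*(m,T)=\inf_{\text{policy}}\ \sup_{s_1,\sigma}\ \mathbb E\sum_{t=1}^T\Delta_{\sigma(t)}(x_t),$$
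where $\sigma$ switches at most $m-1$ times on every path.

**Assumption 2.1.** (a) In each context, every state can be reached from every other under some policy. (b) Whenever $P_j(\cdot|x)\ll P_i(\cdot|x)$, the divergence $\mathrm{KL}(P_j(\cdot|x)\|P_i(\cdot|x))$ is finite. △

Part (b) holds for finite feedback alphabets and for Gaussian noise. Supports may differ between contexts.

We say that *rewards are observed* if $y_t$ is a reward with mean $r_{\sigma(t)}(x_t)$ and
$$\Delta_i(s,a)=g_i+h_i(s)-r_i(s,a)-\sum_{s'}P_i(s'|s,a)h_i(s').$$
Here the optimal gain $g_i$ and the bias $h_i$ solve the average-reward optimality equation $\min_a\Delta_i(s,a)=0$ [19]. The bias terms telescope within segments, so our regret differs from $\mathbb E\sum_t(g_{\sigma(t)}-y_t)$ by at most $Cm$.

With a single state we identify pairs with actions. This case includes the model of [1],
$$y_t=x_t^\top\theta_{\sigma(t)}+\eta_t,\tag{1}$$
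which we take with finitely many actions and coefficients and with standard Gaussian noise.

## III. Adapting to Context Changes

We first define the index and state the classification. We then give the algorithm, the lower bound, and the extension to fixed switching signals.

### A. The index of a problem

A pair $x$ *separates* $i$ and $j$ if $P_i(\cdot|x)\ne P_j(\cdot|x)$. A set separates them if one of its pairs does. A set is *free* for $j$ if $\Delta_j$ vanishes on it.

For $E\subseteq\mathcal X$, let $\mathcal S(E)$ be the set of states at which its pairs are based. A nonempty $E$ is an *$i$-component* if, in context $i$, its pairs never lead out of $\mathcal S(E)$ and connect every state of $\mathcal S(E)$ to every other. The set $\mathcal X$ is an $i$-component for every $i$.

Let $E$ be an $i$-component. A *trap* of $(i,E)$ is a couple $(j,Z)$ such that:

- $Z\subseteq E$ is a $j$-component;
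- $Z$ contains all pairs of $E$ based in $\mathcal S(Z)$;
- $P_j(\cdot|x)\ll P_i(\cdot|x)$ for all $x\in Z$.

The trap is *harmful* if $Z$ is not free for $j$. Inside a trap, an agent that keeps to $E$ never obtains certain proof that context $i$ has ended. With one state, every nonempty set is a component and every trap has $Z=E$.

For an $i$-component $V$, we define sets $K_{k,D}(i,V)\subseteq V$ recursively.

*Level $k=0$.* A *chain* is a sequence $V=E_1\supseteq\dots\supseteq E_D$ of $i$-components such that each $E_{l+1}$ is free for every $j$ that $E_l$ does not separate from $i$. Let $K_{0,D}(i,V)$ be the union of the sets $E_D$ over all chains. In particular, $K_{0,1}(i,V)=V$.

*Level $k\ge1$.* An $i$-component $E$ is *$(k,D)$-guarded* if, for every harmful trap $(j,Z)$ of $(i,E)$, the set $K_{k-1,D}(j,Z)$ separates $i$ and $j$. Let $K_{k,D}(i,V)$ be the union of the guarded components inside $V$.

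Taking $j=i$ shows that $K_{k,D}(i,V)$ is free for $i$ whenever $(k,D)\neq(0,1)$. As we will see, its pairs can be played about $\exp^{(k)}(\rho^D)$ times in context $i$ while risking regret of order $\rho$.

The *index* of the problem is the lexicographically smallest $(k,D)$, with $k\ge0$ and $D\ge1$, such that
$$K_{k,D+1}(i,\mathcal X)=\emptyset\quad\text{for some } i.$$
If there is no such $(k,D)$, the index is $\infty$.

**Theorem 3.1 (Classification).** If the index is $(k,D)$, there is $N_0$ such that, for all $m\ge2$ and $N\ge N_0$,
$$c\,m\,(\log^{(k)}N)^{1/D}\ \le\ R^*(m,T)\ \le\ C\,m\,(\log^{(k)}N)^{1/D}.$$
If the index is $\infty$, then $R^*(m,T)\le Cm$. A finite index has $k,D\le|\mathcal X|+1$. △

Thus finitely many comparisons of laws, supports, and gaps decide the rate. The next lemma ensures that no rate lies between consecutive levels. Put $q=|\mathcal X|+1$.

**Lemma 3.2.** If the index is $(k,D)$, then $D<q$ and $K_{k,D}(i,\mathcal X)\ne\emptyset$ for every $i$. △

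*Proof.* A chain of length $q$ has a repetition $E_l=E_{l+1}=:E$. Repeating $E$ further gives $K_{0,q}\subseteq K_{0,D'}$ for all $D'\ge q$.

The set $E$ is also $(1,1)$-guarded. Indeed, suppose that a trap $(j,Z)$ has no separating pair. Then $\mathcal S(Z)$ is closed in context $i$ under the pairs of $E$, so $Z=E$. The chain condition makes $E$ free for $j$, so the trap is not harmful. Hence $K_{0,q}\subseteq K_{1,1}$.

The recursion in $k$ preserves inclusions. Therefore $K_{k',q}\subseteq K_{k',D'}$ and $K_{k',q}\subseteq K_{k'+1,1}$ for every $k'$. The first inclusion gives $D<q$.

Nonemptiness is trivial for the index $(0,1)$ and follows from minimality when $D\ge2$. In the remaining case, $\emptyset\ne K_{k-1,q}(i,\mathcal X)\subseteq K_{k,1}(i,\mathcal X)$. ∎

### B. A nested monitoring algorithm

A *routine on $V$* is a policy that plays only pairs of $V$, may halt at any time, and halts within a deterministic number of rounds. It is *$\rho$-safe* if, after every history and for every context held from then on, its expected regret until halting is at most $\rho$. Continuing from a later history and halting earlier both preserve safety.

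Write $\mathbb P_i,\mathbb E_i$ for a run in the constant context $i$. Let $p_i(\cdot|x)$ be densities with respect to a common measure, chosen to vanish on impossible next states. Let $L_i$ be the likelihood of the outcomes of the run, and let $n_{ij}$ count the plays that separate $i$ and $j$.

Choose $\beta\in(0,1)$ with $\int\sqrt{p_ip_j}\le\beta$ at all separating pairs. Under $\mathbb P_i$, the process $\beta^{-n_{ij}}\sqrt{L_j/L_i}$ is a nonnegative supermartingale. Ville's inequality gives
$$\mathbb P_i(\text{at some time } n_{ij}\ge n\text{ and }L_j\ge\lambda L_i)\le\beta^n/\sqrt\lambda.\tag{2}$$

To *walk on $E$* is to choose uniformly among the pairs of $E$ at the current state. In context $i$, a walk on an $i$-component plays any given pair of it within $|\mathcal S|$ steps with probability at least $c$.

Every routine built for context $i$ halts as soon as an outcome has $p_i=0$, including during its subroutines. Its walks are therefore well defined. Fix $x\in K_{k,D}(i,V)$ and a large integer $\rho$.

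***1) Probing routine ($k=0$).*** Take a chain with $x\in E_D$.

> **Algorithm 1.** A *check of level $l$* walks on $E_l$. It is passed as soon as all of the following hold for the data of this check:
> - every pair of $E_l$ has been played;
> - $L_i\ge4L_j$ for every $j$ that $E_l$ separates from $i$;
> - if $l<D$, the current state lies in $\mathcal S(E_{l+1})$.
>
> If a check is not passed within $\rho$ steps, the routine halts.
>
> A *block of level $l$* is a check of level $l$, followed when $l<D$ by $\rho$ blocks of level $l+1$. The routine runs $\rho$ blocks of level 1.

***2) Monitoring routine ($k\ge1$).*** Take a guarded $E\subseteq V$ containing $x$. For each harmful trap $(j,Z)$, choose a pair of $K_{k-1,D}(j,Z)$ that separates $i$ and $j$. Let $\Pi_{j,Z}$ be the routine on $Z$ built recursively for that pair and context $j$.

Let $n'=\exp^{(k-1)}(c\rho^D)$ be the number of plays that Lemma 3.3 below guarantees for these routines. Put $n=\lfloor\beta^{-n'/2}/2\rfloor$.

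> **Algorithm 2.** Walk on $V$ until the state lies in $\mathcal S(E)$. Halt if this takes more than a large constant number of steps. Then repeat the following *cycle* $n$ times.
> 1. Walk on $E$ for $|\mathcal S|$ steps.
> 2. Consider each harmful trap $(j,Z)$ in turn. If the state lies in $\mathcal S(Z)$, run $\Pi_{j,Z}$ to its end. Halt if the data of that run satisfy $L_j\ge n^4L_i$.

The routine tests an alternative by adopting the behavior designed for that alternative. Doing so costs nothing in context $i$, because all pairs used lie in $E$.

**Lemma 3.3 (Plays That Can Be Afforded).** For all large $\rho$, the routine is $C\rho$-safe. In context $i$, from any state of $V$, it plays $x$ at least $\exp^{(k)}(c\rho^D)$ times with probability at least $3/4$. △

*Proof.* We use induction on $k$.

*Number of plays for $k=0$.* Consider a check in context $i$ without its time limit. Except with probability $Ce^{-ct}$, the following three events occur:

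- Every pair of $E_l$ is played at least $ct$ times in the first $t/2$ steps.
- The likelihood conditions hold from then on, by (2).
- The state condition holds at some step between $t/2$ and $t$.

The length of the check therefore has an exponential tail and a bounded mean. There are at most $D\rho^D$ checks, so all are passed except with probability $C\rho^De^{-c\rho}$. In that case $x$ is played at least $\rho^D$ times.

*Safety for $k=0$.* Fix a history and a context $j$. Let $l$ be the first level at which $E_l$ does not separate $i$ and $j$, with $l=D+1$ if there is none. The check in progress costs at most $C\rho$.

By (2), each new check of level below $l$ is passed with probability at most $1/2$. At most two such checks are started in expectation, and each costs at most $C\rho$.

At most $\rho$ checks of level $l$ are started before the first of those checks, and at most $\rho$ follow each one before the next. They have the same law as in context $i$, so their total expected cost is at most $C\rho$. Checks of higher level use only pairs of $E_{l+1}$, which is free for $j$.

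*Number of plays for $k\ge1$.* In context $i$, the initial walk fails with probability at most $1/8$ if its time limit is large enough. By (2), each likelihood test halts the routine with probability at most $n^{-2}$, and there are at most $Cn$ tests.

Each cycle plays $x$ with conditional probability at least $c$. By Azuma's inequality, the routine plays $x$ at least $cn/2$ times with probability at least $3/4$. For large $\rho$, this is at least $\exp^{(k)}(c'\rho^D)$ for some $c'>0$.

*Safety for $k\ge1$.* Let $B$ be a large constant plus the sum of the safety bounds of the subroutines. The initial walk, a cycle, and the remainder of a cycle each have conditional expected cost at most $B$.

Fix a context $j$ and a new cycle. Consider the states reachable in context $j$ through pairs of $E$ with $P_j\ll P_i$. They all lie in $\mathcal S(E)$, and there are two cases.

- One of them carries a pair of $E$ with $P_j\not\ll P_i$. Then, with probability at least $c$, the walk produces an outcome with $p_i=0$, and the routine halts.
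- None does. Then these states contain a closed communicating class, whose pairs in $E$ form a trap $(j,Z)$. The walk enters it with probability at least $c$, and the state never leaves it.

If $Z$ is free for $j$, no further regret is incurred. Otherwise the routine runs $\Pi_{j,Z}$, unless it has already halted. By induction and (2), the ensuing test halts the routine with probability at least $3/4-n^2\beta^{n'}\ge1/2$.

Thus every new cycle ends the accumulation of regret with probability at least $c$. The routine is $CB$-safe, and $B\le C\rho$ by induction. ∎

***3) Main algorithm.*** For every context $i$, build the routine $\Pi_i$ for some pair of $K_{k,D}(i,\mathcal X)$. Use $\rho=\lceil C(\log^{(k)}N)^{1/D}\rceil$, with $C$ large enough that Lemma 3.3 guarantees $N$ plays. Run these routines in cyclic order, moving to the next whenever one halts.

**Theorem 3.4 (Upper Bound).** If $K_{k,D}(i,\mathcal X)\neq\emptyset$ for every $i$, the main algorithm has regret at most $Cm(\log^{(k)}N)^{1/D}$. If moreover $k=q$, its regret is at most $Cm$. △

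*Proof of Theorem 3.4.* Call one pass through $\mathcal I$ a tour, and let $Q$ be the number of tours started. If the context stayed constant, a tour would last at least $N$ rounds with probability at least $3/4$. Hence, with conditional probability at least $3/4$, a tour contains a switch, lasts at least $N$ rounds, or reaches the horizon. There are at most $(m-1)+T/N+1=2m$ such tours, so $\mathbb EQ\le8m/3$.

Cut time at every switch and every start of a routine $\Pi_i$. There are at most $m+|\mathcal I|Q$ pieces. Since gaps are nonnegative, safety bounds the conditional expected regret of each piece by $C\rho$. This proves the first claim.

Suppose that a monitoring routine working in $E$ calls another monitoring routine for a harmful trap $(j,Z)$. The latter works in a subset of $Z$ that is free for $j$, hence in a proper subset of $E$. There are no $q$ strictly nested nonempty subsets of $\mathcal X$, so for $k=q$ the recursion never reaches level 0. The safety bounds in Lemma 3.3 are then independent of $\rho$. ∎

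### B′. Remark on tuning

The same proof, with $T$ in place of $N$ in the choice of $\rho$, gives regret $Cm(\log^{(k)}T)^{1/D}$ without knowledge of $m$.

### C. A matching lower bound

Fix $i$, and let $\nu(W)$ be a routine's expected number of plays in $W$ under $\mathbb P_i$. Let $W^\circ$ be the union of the $i$-components inside $W$. Two components that share a state have a component as their union. Hence the maximal components of $W^\circ$ have disjoint state sets.

**Lemma 3.5.** Every routine satisfies $\nu(\mathcal X\setminus W^\circ)\le C(1+\nu(\mathcal X\setminus W))$. △

*Proof.* Consider the cone of vectors $\mu\ge0$ that vanish outside $W$ and satisfy
$$\sum_a\mu(s,a)=\sum_x\mu(x)P_i(s|x)\quad\text{for all } s.$$
A nonzero such vector is a multiple of a stationary state-action distribution. Its support is a union of $i$-components, so it vanishes outside $W^\circ$.

The vector $\nu$ violates each balance equation by at most 1. Hoffman's theorem [20] bounds the distance to the solution set of a feasible linear system by a constant times the largest violation. This gives the claim. ∎

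Suppose that a routine plays only pairs with $P_j\ll P_i$. The chain rule and data processing for relative entropy give, for every event $A$ of its run,
$$\mathbb P_j(A)\ln\frac1{\mathbb P_i(A)}\le C\,\mathbb E_j\,n_{ij}+\ln2.\tag{3}$$

**Lemma 3.6 (Effect of a Trap).** Let $W=W^\circ$, let $E$ be a maximal component of $W$, and let $(j,Z)$ be a trap of $(i,E)$. Let $\rho\ge1$, and suppose that every $\rho$-safe routine on $Z$ has $\mathbb E_jn_{ij}\le\kappa$. Then, for every $\rho$-safe routine and every $x\in Z$ with $\Delta_j(x)>0$,
$$\nu(x)\le C\rho\,e^{C\kappa}\,(1+\nu(\mathcal X\setminus W)).\qquad\triangle$$

*Proof.* Put $M=\lceil2\rho/\Delta_j(x)\rceil$. Start a *trial* whenever none is running and the state lies in $\mathcal S(Z)$. The trial ends when the state leaves $\mathcal S(Z)$, when $x$ has been played $M$ times, or when the trial *fails*. Failure means that the routine halts or selects a pair outside $W$. Such a pair is played between trials.

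Every pair of $W$ based in $\mathcal S(Z)$ belongs to $Z$. Hence, given its past, a trial is a $\rho$-safe routine on $Z$.

In context $j$ the state cannot leave $\mathcal S(Z)$, and $M$ plays of $x$ occur with probability at most $1/2$. So the trial fails with probability at least $1/2$. By (3), it fails in context $i$ with probability at least $\delta=e^{-2C\kappa}/4$.

The expected number of failures is at most $1+\nu(\mathcal X\setminus W)$. The expected number of trials is therefore at most $\delta^{-1}$ times this quantity. Every play of $x$ belongs to a trial, and each trial contains at most $M$ of them. ∎

**Lemma 3.7 (Plays That Cannot Be Afforded).** Let $V$ be an $i$-component and $\rho\ge1$. Every $\rho$-safe routine on $V$ satisfies
$$\nu\big(V\setminus K_{k,D+1}(i,V)\big)\le\exp^{(k)}(C\rho^D).\qquad\triangle$$

*Proof.* Let $k=0$ and $W_1=V$. From each maximal component $E$ of $W_l$, delete every pair that has a positive gap for some $j$ that $E$ does not separate from $i$. Apply $(\cdot)^\circ$ to what remains, and call the result $W_{l+1}$.

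For each deleted pair, Lemma 3.6 applies with $Z=E$ and $\kappa=0$. Together with Lemma 3.5, it gives
$$1+\nu(V\setminus W_{l+1})\le C\rho\,(1+\nu(V\setminus W_l)).$$
Each maximal component of $W_{D+1}$ is the last member of a chain of length $D+1$. Thus $W_{D+1}\subseteq K_{0,D+1}(i,V)$, which proves this case.

Let $k\ge1$ and start with $W=V$. Suppose that some maximal component of $W$ is not $(k,D+1)$-guarded. It then has a harmful trap $(j,Z)$ whose separating pairs all lie outside $K_{k-1,D+1}(j,Z)$. By induction, Lemma 3.6 applies with $\kappa=\exp^{(k-1)}(C\rho^D)$.

Choose $x\in Z$ with $\Delta_j(x)>0$, and replace $W$ by $(W\setminus\{x\})^\circ$. This multiplies $1+\nu(V\setminus W)$ by at most $C\rho e^{C\kappa}$.

After at most $|\mathcal X|$ replacements, $W\subseteq K_{k,D+1}(i,V)$. Finally, $(C\rho e^{C\kappa})^{|\mathcal X|}\le\exp^{(k)}(C'\rho^D)$ for a suitable $C'$. ∎

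**Theorem 3.8 (Lower Bound).** If $K_{k,D+1}(i,\mathcal X)=\emptyset$ for some $i$, then $R^*(m,T)\ge cm(\log^{(k)}N)^{1/D}$ for $m\ge2$ and $N\ge N_0$. △

*Proof of Theorem 3.8.* Fix a policy and take $\lfloor m/2\rfloor$ consecutive periods of $n=\lfloor N\rfloor$ rounds. Let $\rho=c(\log^{(k)}N)^{1/D}$. For small $c$ and large $N$, we have $\rho\ge1$, and the bound of Lemma 3.7 is at most $n/2$.

Call a history *vulnerable* if some context, held until the end of the current period, causes conditional expected regret greater than $\rho$. Halt the policy at the first vulnerable history of the period, or at its end. The result is a $\rho$-safe routine.

By Lemma 3.7, its expected length in context $i$ is at most $n/2$. A vulnerable history is therefore reached with probability at least $1/2$.

The examiner holds $i$ until that moment and then switches to the corresponding context. This uses at most two segments and causes expected regret at least $\rho/2$ in each period. ∎

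*Proof of Theorem 3.1.* For a finite index, combine Lemma 3.2 with Theorems 3.4 and 3.8. If $K_{q,2}(i,\mathcal X)\ne\emptyset$ for every $i$, Theorem 3.4 gives $R^*\le Cm$. This covers the index $\infty$. In view of Theorem 3.8, it also excludes a finite index with $k>q$. ∎

### D. Switching signals fixed in advance

**Theorem 3.9 (Fixed Signals).** Suppose that the index is $(k,D)$ and that one of the following holds:

(a) $k=0$;

(b) there is one state and, for any two contexts, either all or none of the actions free for both separate them.

Then there is $m_0$ such that the bounds of Theorem 3.1 hold for $m\ge m_0$ when $\sigma$ must be fixed in advance. △

Condition (b) holds for every bandit with observed rewards whose reward law is determined by its mean, such as (1). Indeed, an action optimal for both $i$ and $j$ has means $g_i$ and $g_j$.

*Proof of Theorem 3.9.* Only the lower bound needs proof. We now allow a routine to begin from a random history, whose law does not depend on the subsequent contexts. Lemma 3.5 and (3) still apply.

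Call a routine *$(\rho,b)$-cheap* if its expected regret is at most $\rho$ under every fixed signal with at most $b$ segments. Say that it *lasts $n$ in $i$* if it plays at least $n$ rounds with $\mathbb P_i$-probability at least $1/2$.

*Window step.* Suppose that a $(\rho,b)$-cheap routine lasts $n$ in $i$ and has $\nu(\mathcal X\setminus W)\le\lambda$. Let $1\le n'\le n$. In one of $\lfloor n/n'\rfloor$ disjoint windows of length $n'$, it halts or plays outside $W$ with probability at most $2(1+\lambda)n'/n$.

Generate the past of that window in context $i$, conditioned on not having halted. Continue from there, halting before the first pair outside $W$. This gives a $(2\rho,b-1)$-cheap routine on $W$ with
$$\mathbb P_i(\text{fewer than }n'\text{ rounds})\le4(1+\lambda)n'/n.\tag{4}$$

*Claim.* There are constants $b,C$ with the following property. If $K_{k,D+1}(i,V)=\emptyset$, $\rho\ge1$, and a $(\rho,b)$-cheap routine on $V$ lasts $n$ in $i$, then $n\le\exp^{(k)}(C\rho^D)$.

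For $k=0$, use the sets $W_l$ from Lemma 3.7, where now $W_{D+1}=\emptyset$. In context $i$, a routine on $W_l$ stays in the maximal component where it starts. If $x$ is deleted on account of $j$, runs that start in the component of $x$ have the same law in $i$ and $j$. Cheapness gives $\nu(x)\le C\rho$.

By Lemma 3.5, $\nu(\mathcal X\setminus W_{l+1})\le C\rho$. The window step then gives a cheap routine on $W_{l+1}$ whose guaranteed duration is shorter by a factor of at most $C\rho$. A routine on the empty set cannot play, so $n\le C\rho^D$.

For $k\ge1$, assume (b) and use induction on $k$ and then on $|V|$. We may assume $\rho\le\varepsilon\ln n$ for a small constant $\varepsilon$, since otherwise the claim is immediate. In particular, $n$ is large.

Let $E$ be the set of actions in $V$ that are free for $i$. Apply (4) with $\lambda=C\rho$ and $n'=\lceil\sqrt n\rceil$. We obtain a cheap routine $\Pi$ on $E$ that stops before $n'$ rounds with $\mathbb P_i$-probability at most $n^{-1/3}$. Thus $E\neq\emptyset$.

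Since $E$ is not guarded, it has a harmful trap $(j,E)$ such that $K_{k-1,D+1}(j,E)$ does not separate $i$ and $j$. By (3), $\Pi$ lasts $n''\le n'$ in $j$ whenever $\mathbb E_jn_{ij}\le c\ln n$ over those $n''$ rounds. Condition (b) leaves two cases.

- *All actions free for both contexts separate them.* The set $K_{k-1,D+1}(j,E)$ is free for both, so it is empty. Take $n''=\lfloor c\ln n\rfloor$ and apply the induction on $k$.
- *None does.* Every separating action of $E$ has a positive gap in $j$. Hence $\mathbb E_jn_{ij}\le C\rho\le c\ln n$, and $\Pi$ lasts $n'$ in $j$. Let $E'\subsetneq E$ be the set of actions free for $j$. A window step in context $j$ gives a cheap routine on $E'$ that lasts $\lceil n^{1/4}\rceil$ in $j$, and hence also in $i$. Since $K_{k,D+1}(i,E')=\emptyset$, the induction on $|V|$ applies.

This proves the claim. Now take $\lfloor m/b\rfloor$ periods of $\lfloor N\rfloor$ rounds and fix the signal one period at a time. In each period, the policy is a routine that lasts $\lfloor N\rfloor$. By the claim, some fixed signal with at most $b$ segments causes regret at least $c(\log^{(k)}N)^{1/D}$ there. ∎

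## IV. Case Study of WCST and Linear Bandits

Suppose that rewards are observed. Call an $i$-component *reliable* if it is free for $i$ and separates $i$ from every $j$ with $g_j>g_i$.

**Proposition 4.1 (When Probing Is Necessary).** With observed rewards, a finite index has $D\le2$ and differs from $(0,1)$. The cost per switch is $\Theta(\sqrt N)$ if some context has no reliable component, and $O(\log N)$ otherwise. △

*Proof.* Let $E$ be an $i$-component that is free for $i$ and does not separate $i$ and $j$. Every stationary distribution $\mu$ on $E$ satisfies
$$\sum_x\mu(x)\Delta_j(x)=g_j-\sum_x\mu(x)r_i(x)=g_j-g_i.$$
Apply this to the walks on the components inside $E$. Either $g_j=g_i$ and $E$ is free for $j$, or $g_j>g_i$ and no component inside $E$ is free for $j$.

Consequently, $E_2$ is reliable in every chain of length at least 3. Conversely, a reliable $E\subseteq V$ gives chains $V,E,E,\dots$ of every length. So, for all $D\ge3$, the set $K_{0,D}(i,V)$ is the union of the reliable components in $V$. The recursion gives $K_{k,D}=K_{k,3}$ for $D\ge3$, so a finite index has $D\le2$.

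A recurrent class of a zero-gap policy gives a component free for $i$. Any $j$ that $\mathcal X$ does not separate from $i$ has $g_j=g_i$, so this component lies in $K_{0,2}(i,\mathcal X)$. This excludes $(0,1)$. The rates follow from Theorem 3.1. ∎

**The WCST.** The state is a card drawn uniformly at random, the action is a pile, and the context is a sorting rule. The only component free for rule $i$ is the set $E_i$ of correct sorts. It separates $i$ from every other rule, so it is reliable.

With exact feedback, $(i,E_i)$ has no harmful trap. If feedback is flipped with a probability in $(0,1/2)$, every other rule $j$ gives a harmful trap $(j,E_i)$, and $K_{0,2}(j,E_i)=\emptyset$. Finally, suppose we add a context that leaves $E_i$ unchanged but pays a larger reward on another pile. Then $E_i$ is no longer reliable.

| Variant | Index | Regret per switch |
|---|---|---|
| Exact feedback, as in [1] | $\infty$ | $O(1)$ |
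| Noisy feedback | $(1,1)$ | $\Theta(\log N)$ |
| Possible hidden bonus | $(0,2)$ | $\Theta(\sqrt N)$ |

**Linear bandits.** Suppose that the contexts in (1) have unique optimal actions $x_i^*$, not all equal. The cost is $\Theta(\sqrt N)$ if some $i,j$ satisfy $x_i^*\ne x_j^*$ and $\theta_j-\theta_i\perp x_i^*$. Otherwise the argument for noisy feedback gives $\Theta(\log N)$. Regular probing is thus needed exactly when a relevant change can be orthogonal to the current action.

The other rates appear when a context has several optimal actions.

**Proposition 4.2.** In model (1), suppose that every action separates every two distinct contexts and that no action is optimal in all of them. Let $h$ be the smallest number of contexts without a common optimal action. Then the cost per switch is $\Theta(\log^{(h-1)}N)$. △

*Proof.* Let $A_j$ be the set of optimal actions of $j$, and let $D\ge2$. We show that $K_{k,D}(i,V)\ne\emptyset$ exactly when
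$$V\cap A_i\cap A_{j_1}\cap\dots\cap A_{j_k}\ne\emptyset\quad\text{for all }j_1,\dots,j_k.$$
For $k=0$ this holds because $K_{0,D}(i,V)=V\cap A_i$.

For $k\ge1$, induction shows that a nonempty $E\subseteq A_i$ is guarded exactly when it meets every intersection of $k$ sets $A_j$. Indeed, either all these sets contain $E$, or one of them comes from a harmful trap. It therefore suffices to test $E=V\cap A_i$. Hence the index is $(h-1,1)$. ∎

**Proposition 4.3 (All Rates Occur).** Every $(k,D)$ is the index of a problem with one state and Gaussian feedback. Every index allowed by Proposition 4.1 occurs in model (1). △

*Proof.* Let $d=k+D$, and let contexts and actions both range over $\{1,\dots,d\}$. In context $j$, action $a$ has Gaussian feedback with unit variance and mean
$$\theta_j(a)=\begin{cases}j-\tfrac12,& a=j\le k+1,\\ k+1,& k+1<j\le a,\\ j,&\text{otherwise.}\end{cases}$$
Let $\Delta_j(a)>0$ exactly when $a=j$. For $D\le2$ and $d\ge2$, the reward gaps have this pattern, so we obtain (1) with the standard basis as actions.

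Action $a$ fails to separate distinct $i,j$ exactly when $i,j>k$ and $a\ge\max\{i,j\}$. We prove two statements by induction on $l$.

*(i) If $i\in V$ and $|V|\ge l+D$, then $K_{l,D}(i,V)$ is nonempty and contains every $a\le k$ in $V\setminus\{i\}$.*

For $l=0$, build a chain by removing only the actions that must be removed from the current set $E$. An action $j\ne i$ must be removed only if $j=\min E>i>k$. Each step therefore removes at most one action, which is $i$ or exceeds $k$.

For $l\ge1$, we check that $E=V\setminus\{i\}$ is guarded. Its harmful traps are $(j,E)$ with $j\in E$, and the induction hypothesis applies to $K_{l-1,D}(j,E)$. If $\min\{i,j\}\le k$, any action of this set separates $i$ and $j$. Otherwise $E$ has at least $D$ elements and omits $i>k$, so it contains an action $a\le k$. That action belongs to the set and separates $i$ and $j$.

*(ii) If $V\subseteq\{i,\dots,d\}$ and $l\ge k+1-i$, then $K_{l,D+1}(i,V)=\emptyset$.*

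For $l=0$ we have $i>k$ and $|V|\le D$. No nonempty $E\subseteq V$ separates $i$ from $\min E$, so every step of a chain loses an action.

For $l\ge1$, a guarded $E$ would have $j=\min E>i$. The trap $(j,E)$ is harmful, while $K_{l-1,D+1}(j,E)=\emptyset$ by induction. This is a contradiction.

Take $l=k$ and $V=\mathcal A$ in both statements, with $i=1$ in (ii). Theorems 3.4 and 3.8 give the rate $(\log^{(k)}N)^{1/D}$, which identifies the index. ∎

For example, take three arms with
$$\theta_1=(\tfrac12,1,1),\qquad\theta_2=(2,\tfrac32,2),\qquad\theta_3=(3,3,\tfrac52).$$
A switch costs $\Theta(\log\log N)$. Changing the last entry from $5/2$ to $2$ raises the cost to $\Theta(\sqrt{\log N})$. By Theorem 3.9, both rates hold for signals fixed in advance.

## V. Concluding Remarks

We have classified the cost of hidden context switches in finite decision problems. The cost depends on how long an agent can gather evidence against its current hypothesis while staying protected from a further change. Each additional level of such protection adds one logarithm to the rate.

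Two questions remain open. For fixed signals outside the cases of Theorem 3.9, our upper bounds hold but are not shown to be tight. We have also not determined how the constants depend on the size of the problem, which is where the dimension of a shared representation would enter.
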